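# Confidence Routing for Multiple Perturbation Robustness: A Short Proof of the Adversarial Trade-off

Claude

*Autonomous unpublished manuscript*

## Abstract

PROTECTOR [Maini et al., 2022] predicts which type of perturbation an input has received and passes the input to a model specialized for that type. Its main theorem states that, on a Gaussian task, an adaptive adversary using $\ell_1$ or $\ell_\infty$ perturbations succeeds with probability below $0.01$. We give a short proof under the same assumptions, with the same specialists and radii. Our perturbation classifier selects the more confident specialist. The pipeline then predicts the sign of the sum of the two scores, so its worst-case error is a single Gaussian tail, which is below $10^{-6}$. A new perturbation classifier is needed in any case, because the one in the original proof has pipeline error above $0.025$ for some admissible parameters. We also correct the constant in the accompanying separability theorem.

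## 1 INTRODUCTION

A model trained against one type of adversarial perturbation is often vulnerable to another [Tramèr and Boneh, 2019]. Maini et al. [2022] address this with PROTECTOR, in which a perturbation classifier chooses among specialized models. The adversary may now attack that choice as well. Their main result, the *adversarial trade-off* theorem, says that on a Gaussian task the adversary can rarely defeat both stages together.

The original argument (their Appendix C) is the only one we know of. It estimates the accuracy of each specialist under each attack, tabulates the perturbed means, and builds a threshold rule from the table. It then conditions on the output of this rule and analyzes the two adversaries separately. This leads us to ask: *Can the pipeline be analyzed without tracking which specialist is selected?*

It can, because a nonzero sum of two numbers has the sign of the term with larger absolute value. If the more confident specialist is selected, the pipeline acts as a linear classifier. One bound on the effect of a perturbation and one Gaussian tail then give its exact error against both adversaries. The complete robustness proof is the three steps of Appendix B.1, and it uses no lemma from earlier work.

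We keep the theorem numbering of Maini et al. Their main result is Theorem 2, which we prove with a stronger bound. Their preliminary Theorem 1 is not needed for it. That theorem is false with its stated constant, and we give the exact replacement.

## 2 RELATED WORK

**Multiple perturbation types.** The pipeline, specialists and radii below are those of Maini et al. [2022]. They also remark, without proof, that some single model is robust to both attacks on this task (their Appendix C.4). The task is a variant of that of Tsipras et al. [2019]. On the latter, Tramèr and Boneh [2019] consider the same two specialists and show that joint robustness is impossible at larger radii.

**Combining classifiers.** Following the most confident classifier and adding the scores are the classical max and sum rules [Kittler et al., 1998]. Their agreement for two binary classifiers is known; see the analysis of the max rule by Kuncheva [2002]. For neural networks, Croce et al. [2023] average the parameters of $\ell_p$ specialists, and Zhang and Wang [2026] route inputs among robust experts. Our contribution is to use the agreement of the two rules to prove the trade-off theorem.

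**Linear classifiers on Gaussian data.** Computing the worst perturbation of a linear score is standard [Goodfellow et al., 2015]. So are the resulting Gaussian formulas for robust error [Suggala et al., 2019, Bhagoji et al., 2019]. We derive the cases we need directly.

## 3 SEPARABILITY ON THE GAUSSIAN TASK

### 3.1 PROBLEM SETTING

**Data distribution.** As in Maini et al., let $\alpha>10\sigma>0$ and $d>100$. Write $s=1/\sqrt d<0.1$. Under $\mathcal D$, the label $y$ is uniform on $\{-1,+1\}$ and

$$x=(x_0,\dots,x_d)\sim\mathcal N(y\mu,\sigma^2I),\qquad \mu=(\alpha,s\alpha,\dots,s\alpha).$$

We write $\Phi$ for the standard normal distribution function, $e_0=(1,0,\dots,0)$ and $\mathbf 1=(1,\dots,1)$.

**Perturbation types.** For $p\in\{1,\infty\}$, let $\Delta_p=\{\delta:\|\delta\|_p\le\epsilon_p\}$. A score $f$ predicts the label by its sign, and a zero score counts as a mistake. Its worst-case error is

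$$P_e=\mathbb P\big[\,\exists\,\delta\in\Delta_1\cup\Delta_\infty:\ yf(x+\delta)\le0\,\big].$$

The adversary therefore chooses both the type and the perturbation with full knowledge of $f$, $x$ and $y$.

**Representative attacks.** The Bayes classifier for $\mathcal D$ has score $\mu^\top x$, and an optimal attack on it minimizes $y\mu^\top\delta$. Since $\mu_0>\mu_i>0$ for $i\ge1$, the minimizers over the two balls are

$$\delta^{(1)}=-y\epsilon_1e_0,\qquad \delta^{(\infty)}=-y\epsilon_\infty\mathbf 1. \tag{1}$$

### 3.2 EXACT SEPARABILITY OF $\ell_p$ PERTURBATIONS

**Theorem 1** (Separability, corrected). *Let $\epsilon_1=\alpha$ and $\epsilon_\infty=s\alpha$, and fix $y$. With equal priors, the least error in distinguishing $x+\delta^{(1)}$ from $x+\delta^{(\infty)}$ is attained by a linear classifier and equals*

$$\Phi(-t),\qquad t=\frac{\alpha}{2\sigma}\sqrt{1+(1-s)^2}.$$

*It is always below $10^{-11}$, and it is below $10^{-24}$ if $\alpha\ge16\sigma$.*

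The two distributions are translates of one spherical Gaussian, so only the distance between their means matters. Appendix A gives the calculation. It also shows that the bound $10^{-24}$, which Maini et al. state for all $\alpha>10\sigma$, fails in part of that range.

## 4 PROTECTOR WITH CONFIDENCE ROUTING

The radii of the main theorem are

$$\epsilon_1=\alpha+2\sigma,\qquad \epsilon_\infty=s(\alpha+2\sigma). \tag{2}$$

The specialists that Maini et al. use for the two attack types are

$$M_\infty(z)=z_0,\qquad M_1(z)=s\sum_{i=1}^d z_i. \tag{3}$$

Given a perturbation classifier $C_{adv}$ with values in $\{1,\infty\}$, the pipeline has score $f(z)=M_{C_{adv}(z)}(z)$. As in the original proof, the task is to exhibit a perturbation classifier that makes $f$ robust. We take

$$C_{adv}(z)=\begin{cases}\infty,&|M_\infty(z)|\ge|M_1(z)|,\\ 1,&\text{otherwise.}\end{cases} \tag{4}$$

### 4.1 ADVERSARIAL TRADE-OFF

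For a type $p\in\{1,\infty\}$, let $q$ denote the other type.

**Theorem 2** (Adversarial trade-off). *The pipeline defined by (2)–(4) has the following properties on $\mathcal D$.*

*(a) Its error against the strongest adversary is*

$$P_e=\Phi\!\left(-\frac{2\alpha-\epsilon_1-\epsilon_\infty}{\sqrt2\,\sigma}\right)<10^{-6}.$$

*(b) With probability greater than $1-10^{-6}$, for both $p$, every $\delta\in\Delta_p$ that fools $M_q$ satisfies $C_{adv}(x+\delta)=p$.*

*(c) For each $p$, the representative attack satisfies $C_{adv}(x+\delta^{(p)})=p$ with probability greater than $1-2\cdot10^{-6}$.*

Part (a) contains the original conclusion $P_e<0.01$. Part (b) makes the trade-off explicit: an attack strong enough to fool the wrong specialist is sent to the right one. Part (c) confirms that $C_{adv}$ distinguishes the attack types, as the original statement requires.

The idea of the proof is that the two signed scores total $2\alpha$ on average. Either attack can remove at most $\epsilon_1$ from one score and $\epsilon_\infty$ from the other. The total thus stays positive with high probability, and then the more confident specialist is correct. Appendices B.1 and B.2 give the formal proof.

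Maini et al. adopt (3) as a convenient substitute for the exact solutions of their adversarial training objective. Appendix B.3 solves that objective and shows that all three numerical bounds also hold for the exact solutions. Appendix C explains why their perturbation classifier has to be replaced.

## 5 CONCLUSION

Selecting the more confident specialist reduces the adversarial trade-off theorem to the robust error of one linear score. This removes the conditioning and the case analysis, and it gives the error exactly. It also shows that, on this task, averaging the two specialists is as robust as our pipeline. The reduction relies on having two specialists and two labels, and we make no claim about the deep networks used in the PROTECTOR experiments.

## A EXACT SEPARABILITY (THEOREM 1)

Both distributions are Gaussian with covariance $\sigma^2I$. By (1), their means are at distance

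$$\alpha\|e_0-s\mathbf 1\|_2=\alpha\sqrt{(1-s)^2+1}=2\sigma t.$$

The likelihood ratio test is optimal and selects the nearer mean, which is a linear rule. It errs when the noise in the direction of the other mean exceeds $\sigma t$, an event of probability $\Phi(-t)$.

We always have $t>5\sqrt{1.81}>6.72$, and $t>10.7$ if $\alpha\ge16\sigma$. Both numerical bounds follow from the standard estimate

$$\Phi(-t)\le \frac{e^{-t^2/2}}{t\sqrt{2\pi}}\qquad(t>0). \tag{5}$$

This proves Theorem 1. $\square$

**The original constant.** For $\alpha=10.1\sigma$ and $d=121$ we have $t<7$. Every classifier then has error greater than $\Phi(-7)>10^{-12}$.

## B ROBUSTNESS OF THE PIPELINE (THEOREM 2)

### B.1 WORST-CASE ERROR

Let $S=M_\infty+M_1$.

**The pipeline follows the sum.** By (4), $f(z)$ is a term of largest absolute value in the two-term sum $S(z)$. Hence $f(z)$ has the sign of $S(z)$ whenever $S(z)\ne0$.

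**An attack moves the sum by at most $\epsilon_1+\epsilon_\infty$.** The linear form $S$ has weights $(1,s,\dots,s)$. Therefore $|S(\delta)|\le\epsilon_1$ on $\Delta_1$, and $|S(\delta)|\le(1+ds)\epsilon_\infty=\epsilon_1+\epsilon_\infty$ on $\Delta_\infty$. So no attack succeeds on the event

$$G=\{yS(x)>\epsilon_1+\epsilon_\infty\}.$$

Conversely, $\delta^{(\infty)}$ lowers $yS$ by exactly $\epsilon_1+\epsilon_\infty$, so it succeeds whenever $yS(x)<\epsilon_1+\epsilon_\infty$.

**The sum is Gaussian.** We have $yS(x)\sim\mathcal N(2\alpha,2\sigma^2)$, and

$$m:=2\alpha-\epsilon_1-\epsilon_\infty>2\alpha-1.1(\alpha+2\sigma)>6.8\sigma.$$

Thus $P_e=\mathbb P[G^c]=\Phi\big(-m/(\sqrt2\sigma)\big)<\Phi(-4.8)<10^{-6}$, by (5). This proves (a). $\square$

### B.2 CATEGORIZATION BY $C_{adv}$

**Part (b).** On $G$, let $z=x+\delta$ with $\delta\in\Delta_p$ and $yM_q(z)\le0$. The pipeline is correct at $z$, so it did not select $M_q$. $\square$

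**Part (c).** Let $z=x+\delta^{(p)}$. The scores $yM_p(z)$ and $yM_q(z)$ are independent Gaussians of variance $\sigma^2$. The first has mean at least $\alpha-\epsilon_\infty=m+2\sigma$, and the second has mean $\alpha-\epsilon_1=-2\sigma$. Each of $yM_p(z)\pm yM_q(z)$ therefore has variance $2\sigma^2$ and mean at least $m$. With probability at least $1-2P_e$ both are positive, and then $|M_p(z)|>|M_q(z)|$. $\square$

### B.3 EXTENSION TO EXACTLY TRAINED SPECIALISTS

This subsection is not needed for Theorem 2. It shows that the conclusions do not depend on accepting (3) as the outcome of training.

**Optimal weights.** The training objective of Maini et al. is to maximize the expected worst-case margin over $\|w\|_2=1$:

$$J_p(w)=\mathbb E\min_{\delta\in\Delta_p}y\,w^\top(x+\delta).$$

For $p=\infty$, since $s\alpha<\epsilon_\infty<\alpha$,

$$J_\infty(w)=w^\top\mu-\epsilon_\infty\|w\|_1\le(\alpha-\epsilon_\infty)|w_0|\le\alpha-\epsilon_\infty.$$

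Equality holds throughout exactly at $w=e_0$, which gives $M_\infty$.

For $p=1$, put $\tau=(ds\alpha-2\sigma)/(d+1)\in(0,s\alpha)$. The vector $\mu-\tau\mathbf 1$ has positive entries summing to $\epsilon_1$, so

$$J_1(w)=w^\top\mu-\epsilon_1\|w\|_\infty\le\tau\,w^\top\mathbf 1\le\tau\sqrt{d+1}.$$

Equality holds throughout exactly at $w=\mathbf 1/\sqrt{d+1}$. Up to a positive factor, which changes none of its predictions, this specialist is $\widetilde M_1=M_1+sM_\infty$.

**Robustness.** Use $\widetilde M_1$ in place of $M_1$ in the pipeline and in (4). The sum of the scores becomes $\widetilde S=cM_\infty+M_1$, where $c=1+s$. A perturbation moves it by at most

$$\max(c\epsilon_1,\ \epsilon_1+c\epsilon_\infty)=\epsilon_1+c\epsilon_\infty.$$

The mean of $y\widetilde S(x)$ exceeds this by $c(\alpha-\epsilon_\infty)-2\sigma\ge cm$, and its standard deviation is $\sigma\sqrt{c^2+1}\le c\sqrt2\sigma$. The worst-case error is therefore at most the value in (a), and (b) follows as before.

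For (c), let $z=x+\delta^{(p)}$. We have just shown that $y\widetilde S(z)>0$ except with probability below $10^{-6}$. The difference of the signed scores, matching specialist minus the other, is Gaussian with variance at most $2\sigma^2$. Its mean is $\alpha+2(1-s)\sigma$ for $p=1$ and $(1-s)(m+2\sigma)+2\sigma$ for $p=\infty$. Both exceed $6.8\sigma$, so the union bound in Appendix B.2 again gives error below $2\cdot10^{-6}$. $\square$

## C THE ORIGINAL DECISION RULE

Equation (44) of Maini et al. selects $M_\infty$ when $\big||z_0|-\alpha\big|<\epsilon_\infty+\alpha/2$. Take the admissible parameters $\sigma=1$, $\alpha=10.1$ and $d=121$. Then $\epsilon_1=12.1$ and $\epsilon_\infty=1.1$, so the rule selects $M_\infty$ when $3.95<|z_0|<16.25$.

Under the attack $\delta^{(1)}$ we have $yz_0\sim\mathcal N(-2,1)$. Whenever $-16.25<yz_0<-3.95$, the rule selects $M_\infty$ and that specialist is wrong. Hence

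$$P_e\ge\Phi(-1.95)-\Phi(-14.25)>0.025.$$

This rule therefore misses the bound $0.01$ on part of the stated parameter range, while rule (4) meets it on the whole range.
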